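# Lifted Inference in Closed Form: A Dichotomy for Typed Counting Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generating function of a Markov logic network has a *closed form* if it can be evaluated with a number of arithmetic operations polylogarithmic in the domain size $n$. Jha, Gogate, Meliou and Suciu gave a sufficient condition for this. We give a decidable condition, the absence of an *inversion*, that is exact for *typed* programs, those in which no two variables of one feature unify. A fixed program without an inversion needs only $O(\log n)$ operations. For a typed program with an inversion, evaluation over finite fields, with $n$ in binary, is #P-hard. Such a program has no closed form built from $+,-,\times$ and integer constants unless $\#\mathrm P\subseteq\mathrm{FP/poly}$. Under the nonuniform Exponential Time Hypothesis, it needs $n^{\Omega(1/(\log\log n)^3)}$ such operations for infinitely many choices of domain sizes.

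## 1 Introduction

A Markov logic network (MLN) [2] describes a large graphical model by a few weighted first-order formulas. Lifted inference uses the symmetry of this description to compute the partition function without building the model. Jha et al. [1] proposed six rewriting rules for this task. Depending on the rules used, their main theorem gives a closed form, a polynomial expression, or a pseudo-polynomial expression. Each condition is only sufficient. They state without proof that the generating function of $R(X)\wedge S(X,Y)\wedge T(Y)$ has no closed form, and they leave completeness to future work.

Later research has mostly concerned time polynomial in the domain size. This is achievable for two-variable logic [3], for its extensions by counting quantifiers [6] and by a linear order [7], for $\gamma$-acyclic queries [4], and for classes solved by domain recursion [5]. The lower bounds of [4, 8] concern formulas that simulate computations. They do not say whether a sum with $n$ terms can be replaced by a closed form.

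The closest work is that of Poole, Bacchus and Kisynski [9]. They characterize when ground search takes polynomial time, and lift those cases to polylogarithmic time. That result does not exclude closed forms obtained by other methods.

| Program | Inversion | Evaluation |
|---|---|---|
| $R(X)\wedge S(X,Y)$ | no | $O(\log n)$ operations |
| $C(Z)\wedge R(Z,X)\wedge S(Z,X,Y)$ and $\neg C(Z)\wedge S(Z,X,Y)\wedge T(Z,Y)$ | no | $O(\log n)$ operations |
| The same two features without the negation | yes | #P-hard |
| $R(X)\wedge S(X,Y)\wedge T(Y)$ | yes | #P-hard |
| `Asthma(X) ∧ Friends(X,Y) ⇒ ¬Smokes(Y)` | yes | #P-hard |

Table 1: Some typed programs. Hardness refers to evaluation over finite fields with $n$ in binary.

In this paper we determine which typed programs have a closed form, assuming $\#\mathrm P\not\subseteq\mathrm{FP/poly}$. The algorithm uses known ingredients: conditioning and decomposition into isomorphic components [9, 10]. Our criterion adapts the inversions of Dalvi and Suciu [11] to signed literals.

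The main contribution is the converse. Hardness results for probabilistic databases encode an instance in individual tuple weights, whereas an MLN has only one weight per feature. We show that, over a suitable finite field, this one weight can carry polynomially many independent weights. The base-$p$ digits of $n$ divide the domain into blocks, and the Frobenius map gives different tuples of blocks different weights.

The resulting lower bounds apply to arbitrary arithmetic circuits over the integers, and so to any rule system that produces them. They give a conditional proof of the assertion in [1], and they separate closed forms from polynomial expressions.

## 2 Preliminaries

We use the terminology of [1]. A *feature* is a conjunction or a disjunction of literals. A *counting program* (CP) is a list $P=(f_i,\alpha_i)_{i=1,\dots,k}$ of features with distinct indeterminates. Different features use different variables. As in the normal form of [1], features contain no constants. We allow a predicate to occur several times in a feature (a *self-join*). Let $d\ge1$ bound the number of variables in a feature.

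Two variables *unify* if they occur in the same position of the same predicate. The classes of the equivalence relation this generates are the *sorts*. Sort $A$ has a domain of $n_A\ge1$ objects, and we take different domains to be disjoint. We put $n=\max(2,\max_A n_A)$.

A *grounding* is a feature together with an assignment of objects to its variables. For a ground atom $a$, let $\mathrm{ob}(a)$ be its set of objects. The *body* of a conjunctive feature is the feature itself. The body of a disjunctive feature is its negation, written as a conjunction. Whenever we speak of the literals of a grounding, or call it satisfiable, we refer to its body.

The *generating function* (GF) of $P$ is

$$F_P(\bar\alpha)=\sum_\omega\prod_i\alpha_i^{N(f_i,\omega)},\tag{1}$$

where $\omega$ ranges over worlds and $N(f_i,\omega)$ counts the true groundings of $f_i$. Setting $\alpha_i=e^{w_i}$ gives the partition function of the MLN with weights $w_i$. Ground atoms that occur in no grounding multiply (1) by an easily computed power of 2, so we leave them out of the worlds.

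## 3 Problem Statement

The program $P$ is fixed, and hidden constants may depend on it. A *circuit* has inputs $\bar\alpha$, arbitrary integer constants, and binary gates $+,-,\times$. Its size is its number of gates. We consider two notions of efficiency.

**Closed Form** For every vector of domain sizes, the polynomial $F_P$ has a circuit of size $(\log n)^{O(1)}$.

**Polynomial-Time Evaluation** The following problem, $\mathrm{Eval}(P)$, is solvable in polynomial time. The input consists of the domain sizes in binary, a finite field given by a prime and an irreducible polynomial, and a point $\bar\alpha$ over that field. The output is $F_P(\bar\alpha)$.

The circuit may depend arbitrarily on the domain sizes. In particular, factorials and binomial coefficients are free. The definition in [1] also asks for polynomial dependence on $k$. Our lower bounds hold without that requirement, and our upper bound makes no claim about $k$. Division is discussed in Section 5.3.

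Hardness is under polynomial-time Turing reductions. The *nonuniform Exponential Time Hypothesis* (ETH) says that, for some $\delta>0$, no Boolean circuits of size $O(2^{\delta m})$ decide satisfiability of 3-CNF formulas with $m$ clauses (cf. [16]).

## 4 Computing the Generating Function

### 4.1 Typed Programs and Inversions

**Definition 4.1** *A CP is **typed** if no feature has two distinct variables of the same sort.*

A *subprogram* is a subset of the features, with sorts recomputed for that subset. A single feature without self-joins is always a typed subprogram, even if all its variables have the same sort in the full program.

**Definition 4.2** *An **inversion** consists, for some domain sizes, of satisfiable groundings $g_0,\dots,g_r$ with $r\ge0$, objects $x\ne y$, and ground atoms $a_0,\dots,a_{r+1}$, where $a_i$ and $a_{i+1}$ occur in $g_i$. An atom of these groundings is **neutral** if it contains neither $x$ nor $y$. We require:*

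1. *The atom $a_0$ contains $x$ but not $y$, the atom $a_{r+1}$ contains $y$ but not $x$, and $a_1,\dots,a_r$ contain both.*
2. *No neutral atom occurs with both signs in $g_0,\dots,g_r$, and every object of a neutral atom occurs in each of $a_1,\dots,a_r$.*

An inversion with $r=0$ is just a satisfiable grounding with two atoms whose sets of objects are incomparable.

### 4.2 States and Symmetries

Call a domain *large* if it has at least $3d$ objects. For a set $C$ of objects, let $G_C$ be the group of sort-preserving permutations that fix every object of $C$ and every object outside the large domains. If $|C|,|C'|\le d$, then

$$G_C\text{ and }G_{C'}\text{ generate }G_{C\cap C'}.\tag{2}$$

Indeed, the complements of $C$ and $C'$ in a large domain intersect, and the symmetric groups on two intersecting sets generate the symmetric group on their union.

Relative to $C$, an atom is *closed* if all its objects lie in $C$, and *open* otherwise. A *state* $(C,\sigma,\Gamma)$ consists of a set $C$, a partial truth assignment $\sigma$ to closed atoms, and a $G_C$-invariant set $\Gamma$ of satisfiable groundings. We require that every grounding in $\Gamma$, and every unassigned atom in such a grounding, contain all of $C$.

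The *value* $F(C,\sigma,\Gamma)$ is the sum (1) restricted to the groundings in $\Gamma$ and taken over their unassigned atoms. In the initial state, $C$ and $\sigma$ are empty and $\Gamma$ contains all satisfiable groundings. The other groundings contribute a fixed monomial.

### 4.3 The Algorithm

We alternate two rules, numbered after the six rules of [1].

**Rule R7 (Conditioning Rule)** *Sum over all extensions of $\sigma$ to the closed atoms of $\Gamma$. In each term, remove the groundings that have a false literal or no open atom, and multiply by the monomial they contribute. Multiply by 2 for each open atom that no longer occurs.*

This is Shannon expansion. The remaining set of groundings is $G_C$-invariant, because $G_C$ fixes every closed atom. Join two remaining groundings if they share an open atom. Then $G_C$ permutes the connected components. A *root* of a component is an object outside $C$ that occurs in all its open atoms.

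**Rule R8 (Orbit Power Rule)** *If some component has no root, fail. Otherwise choose one component $K$ from each $G_C$-orbit, let $C_K$ consist of $C$ and the roots of $K$, and return*

$$\prod_K F(C_K,\sigma,K)^{|\mathrm{orbit}(K)|}.$$

This is a form of the decomposition in [9, Section 3.4]. It is correct because different components share no unassigned atom, and components in one orbit have equal values.

We must also check that $(C_K,\sigma,K)$ is a state. For every open atom $a$ of $K$, the group $G_{\mathrm{ob}(a)}\subseteq G_C$ fixes $a$ and therefore preserves $K$. The intersection of these sets $\mathrm{ob}(a)$ is $C_K$, so $K$ is $G_{C_K}$-invariant by (2). The other requirements are immediate.

**Lemma 4.3** *A successful run yields a circuit of size $O(\log n)$ for $F_P$, constructible in time $(\log n)^{O(1)}$. Success depends only on the numbers $\min(n_A,3d)$.*

*Proof.* Each recursive call enlarges $C$, and $|C|\le d$. The numbers of closed atoms and of orbits of groundings are bounded. Hence the recursion tree has bounded size. All exponents are $O(n^d)$, and repeated squaring gives the size bound.

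A $G_C$-orbit of tuples of groundings is described by a *pattern*, which lists the features and the equalities among the assigned objects and the objects fixed by $G_C$. Three groundings of $\Gamma$ use at most $3d$ objects, including $C$. The patterns of tuples of length at most three therefore do not depend on the sizes of the large domains.

Composing two invariant relations involves only triples. So connectivity, components and roots can all be computed on patterns, independently of those sizes. The size of an invariant set is a sum of products of falling factorials. Finally, $|\mathrm{orbit}(K)|$ is the number of groundings in that orbit of components, divided by $|K|$. ∎

**Lemma 4.4** *The algorithm fails for some domain sizes if and only if $P$ has an inversion.*

*Proof.* Take an inversion. Suppose its groundings lie in $\Gamma$, that $x,y\notin C$, and that $\sigma$ falsifies none of their literals. This holds initially. Their closed atoms are neutral, so some term of R7 satisfies all their closed literals. The atoms $a_i$ are open, so in that term the groundings survive and lie in one component. Neither $x$ nor $y$ is a root of it.

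Unless R8 fails, the same situation therefore holds in a recursive call, after moving the inversion by an element of $G_C$. Since the depth is bounded, the algorithm fails.

Conversely, let $K$ be a component without a root. If one of its groundings has two atoms with incomparable sets of objects, we have an inversion with $r=0$. So assume that within each grounding these sets form a chain.

Choose an open atom $b_0$ of $K$ with the fewest objects, and put $B=\mathrm{ob}(b_0)$. As $K$ has no root, some open atom does not contain all of $B$. Take a shortest path $h_0,\dots,h_l$ in $K$ from a grounding containing $b_0$ to a grounding containing such an atom. All open atoms of $h_0,\dots,h_{l-1}$ contain $B$.

For $1\le i\le l$, let $b_i$ be an open atom shared by $h_{i-1}$ and $h_i$. Let $b_{l+1}$ be an open atom of $h_l$ with the fewest objects. It does not contain $B$, and it has at least $|B|$ objects. So we can choose

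$$x\in B\setminus\mathrm{ob}(b_{l+1}),\qquad y\in\mathrm{ob}(b_{l+1})\setminus B.$$

Let $b_j$ be the last atom in the sequence that lacks $y$. Then $h_j,\dots,h_l$ and $b_j,\dots,b_{l+1}$ satisfy condition 1.

Every open atom of $h_l$ contains $y$, and every open atom of the earlier groundings contains $x$. Thus all neutral atoms are closed. Their literals are true under $\sigma$, and their objects lie in $C$, which is contained in every open atom. This gives condition 2. ∎

We can now state the main result.

**Theorem 4.5** *It is decidable whether a CP has an inversion. For every fixed CP $P$:*

1. *If $P$ has no inversion, then $F_P$ has circuits of size $O(\log n)$, and $\mathrm{Eval}(P)$ is solvable in polynomial time.*
2. *If some typed subprogram of $P$ has an inversion, then $\mathrm{Eval}(P)$ is #P-hard, and $P$ has no closed form unless $\#\mathrm P\subseteq\mathrm{FP/poly}$. Both statements hold even when all domains have the same size.*
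3. *If $P$ is typed and has an inversion, then nonuniform ETH implies that, for some $c>0$ and infinitely many vectors of domain sizes, every circuit for $F_P$ has size at least $n^{c/(\log\log n)^3}$.*

Part 1 follows from the two lemmas. So does decidability, since it suffices to run the algorithm on all domain sizes up to $3d$. Parts 2 and 3 are proved in Section 5.

### 4.4 Examples

Let all domains have size $n$. For $R(X)\wedge S(X,Y)$ the algorithm returns

$$\Phi(\alpha)=\bigl(2^n+(1+\alpha)^n\bigr)^n.$$

The rules of [1] need Dirichlet convolution here, so the theorem of [1] certifies only a polynomial expression.

For the second program of Table 1, each component has a root $z$, and either value of $C(z)$ removes one feature. The GF is $2^{n^2}(\Phi(\alpha_1)+\Phi(\alpha_2))^n$, although the ground network has unbounded treewidth. Without the negation, the atoms $R(z,x)$, $S(z,x,y)$, $T(z,y)$ form an inversion. Thus the signs in Definition 4.2 matter.

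Part 2 applies to every CP containing a self-join-free feature with two atoms whose sets of variables are incomparable. This covers $R(X)\wedge S(Y)$, the feature $R(X)\wedge S(X,Y)\wedge T(Y)$, and the five-feature MLN used in the experiments of [1].

## 5 Lower Bounds

Let $Q$ be a typed subprogram of $P$ with an inversion. Setting the other indeterminates to 1 turns $F_P$ into $F_Q$ times a known power of 2, which is invertible modulo an odd prime.

Replacing a disjunctive feature with $e$ groundings by its body changes the GF from $F(\alpha)$ to $\alpha^eF(1/\alpha)$. We will evaluate only at points with nonzero coordinates, so we may assume that all features of $Q$ are conjunctive.

### 5.1 From One Weight to Many

Give each sort $A$ a nonempty set $V_A$ of objects, with *labels* $s(x)\in\{0,\dots,L\}$. For a grounding $g$ over these sets, let $i(g)$ be the index of its feature. Let $s(g)\le dL$ be the sum of the labels assigned to its variables. Given weights $w_{i,e}$ for $0\le e\le dL$, define

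$$Z(w)=\sum_\omega\ \prod_{g\text{ true in }\omega}w_{i(g),s(g)},\tag{3}$$

where $\omega$ ranges over worlds on the sets $V_A$. Let $q$ be the number of groundings.

**Proposition 5.1** *Let $Q$ be a conjunctive CP in which no atom has two distinct variables of the same sort. Let $p$ be a prime with $p-1>q(dL+1)$, and let $w_{i,e}\in\mathbb F_p$. Then $Z(w)$ is computable in time polynomial in $p$ from one value of $F_Q$. This value is taken at a point with nonzero coordinates in a field of degree $p-1$ over $\mathbb F_p$, with domain sizes*

$$n_A=\sum_{x\in V_A}p^{s(x)}.$$

The proof combines two known tools. The first is the fixed-point congruence for $p$-groups, which is standard in modular counting (see, e.g., [18]). The second is the identity behind folded Reed–Solomon codes [12]. Umans [13] used such an identity to turn multivariate evaluation into univariate evaluation.

*Proof.* Partition the domain of $A$ into blocks, one of size $p^{s(x)}$ for each $x\in V_A$. Rotate each block cyclically, independently of the others. These rotations form a $p$-group that acts on worlds and preserves their monomials in (1). Every nontrivial orbit has size divisible by $p$, so only fixed worlds contribute modulo $p$.

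Each atom contains at most one object of each sort. The group is therefore transitive on the atoms with a given predicate and a given tuple of blocks. Hence the fixed worlds correspond to the worlds on the sets $V_A$. A grounding $g$ on those sets represents $p^{s(g)}$ groundings on the full domains, all with the same truth value. Thus

$$F_Q(\bar\alpha)\equiv\sum_\omega\ \prod_{g\text{ true in }\omega}\alpha_{i(g)}^{\,p^{s(g)}}\pmod p.\tag{4}$$

Let $\gamma$ generate $\mathbb F_p^*$. A root $t$ of $t^{p-1}-\gamma$ satisfies $t^{p^e}=\gamma^et$, so it has $p-1$ distinct conjugates. Therefore $\mathbb K=\mathbb F_p[t]/(t^{p-1}-\gamma)$ is a field. For every $U\in\mathbb F_p[t]$ we have

$$U(t)^{p^e}=U(\gamma^et)\quad\text{in }\mathbb K.\tag{5}$$

The points $\gamma^0,\dots,\gamma^{dL}$ are distinct. Let $U_i$ be the monic polynomial of degree $dL+1$ with $U_i(\gamma^e)=w_{i,e}$ for $0\le e\le dL$. It is nonzero in $\mathbb K$. By (4) and (5), the value of $F_Q$ at $\alpha_i=U_i(t)$ is the residue of

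$$\Psi(t)=\sum_\omega\ \prod_{g\text{ true in }\omega}U_{i(g)}\bigl(\gamma^{s(g)}t\bigr).$$

Since $\deg\Psi\le q(dL+1)<p-1$, the reduced representative of this residue is the polynomial $\Psi$ itself. We read off its coefficients and compute $\Psi(1)=Z(w)$. ∎

The domain sizes depend only on $p$ and the labels. Hence one circuit serves for all choices of weights.

### 5.2 The Interaction Along an Inversion

Since $Q$ is typed, we may name each variable by its sort. Each predicate then occurs in a single atom, possibly in several features. The objects $x,y$ of the inversion have different sorts $X,Y$, because they occur in one grounding. Call an atom *left* if it contains $X$ but not $Y$, *right* if it contains $Y$ but not $X$, *inner* if it contains both, and *neutral* otherwise.

All features of the inversion contain $X$ and $Y$. No neutral atom has both signs among them. For $r=0$ this follows from satisfiability. For $r\ge1$, two neutral ground atoms with the same predicate take their objects from $a_1$, which has at most one object per sort. They are therefore equal, and condition 2 applies.

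Among these features choose a shortest sequence, renamed $f_0,\dots,f_r$, such that $f_0$ has a left atom, $f_r$ has a right atom, and consecutive features share an inner atom. We call it the *chain*. By minimality, its features are distinct, only $f_0$ has left atoms, only $f_r$ has right atoms, and nonconsecutive features share no inner atom.

Make all neutral literals of the chain true, and set $\alpha_i=2$ for $0<i<r$. Let $u,v\in\{0,1\}$ be the truth values of the conjunction of the left literals and of the right literals. Let $M(u,v)$ be the average, over the inner atoms, of $\prod_{i:\,f_i\text{ true}}\alpha_i$.

**Lemma 5.2** *If $r=0$, then $M=1+\lambda uv$, where $\lambda$ is a fixed positive rational multiple of $\alpha_0-1$. If $r\ge1$, then*

$$M=c_0\,(1+au+bv+\kappa ab\,uv),$$

*where $c_0>0$ and $\kappa\ne1$ are fixed rationals, and $a,b$ are fixed positive rational multiples of $\alpha_0-1$ and $\alpha_r-1$. In particular, $M$ has rank 2 when all weights equal 2.*

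*Proof.* Let $I_i$ indicate that the inner literals of $f_i$ hold, with inner atoms chosen uniformly at random. For $r=0$ take $\lambda=(\alpha_0-1)\,\mathbb E I_0$.

For $r\ge1$ and $j,l\in\{0,1\}$, put

$$\Theta_{jl}=\mathbb E\Bigl[I_0^{\,j}\,I_r^{\,l}\prod_{0<i<r}(1+I_i)\Bigr],$$

with $0^0=1$. The entries $\Theta_{00},\Theta_{10},\Theta_{01}$ are positive. Expanding $M$ gives the stated form, with

$$c_0=\Theta_{00},\quad a=(\alpha_0-1)\frac{\Theta_{10}}{\Theta_{00}},\quad b=(\alpha_r-1)\frac{\Theta_{01}}{\Theta_{00}},\quad\kappa=\frac{\Theta_{00}\Theta_{11}}{\Theta_{10}\Theta_{01}}.$$

It remains to show that $\det\Theta\ne0$. Write $I_i=L_iO_iR_i$, where $L_i$ tests the atoms shared with $f_{i-1}$, $R_i$ tests those shared with $f_{i+1}$, and $O_i$ tests the rest. Disjoint sets of atoms are independent, so

$$\Theta=D_0N_0D_1\cdots N_{r-1}D_r,\qquad D_i=\mathrm{diag}(1,\mathbb EO_i),\qquad (N_i)_{jl}=\mathbb E[R_i^{\,j}L_{i+1}^{\,l}].$$

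Each $D_i$ is nonsingular. Both $R_i$ and $L_{i+1}$ specify one assignment to the same nonempty set of atoms, so they have the same mean $\varepsilon\in(0,1)$. If the two assignments agree, then $\det N_i=\varepsilon-\varepsilon^2$. Otherwise $\det N_i=-\varepsilon^2$. Hence $\kappa\ne1$.

Finally, $\det M$ equals $\lambda$ when $r=0$ and $c_0^2(\kappa-1)ab$ when $r\ge1$. ∎

### 5.3 Proof of Part 2

For a symmetric matrix $H$ and a graph $G$, let

$$Z_H(G)=\sum_\tau\prod_{jj'\in E(G)}H(\tau(j),\tau(j')),$$

where $\tau$ maps vertices to row indices. We use a case of the Bulatov–Grohe dichotomy [14], in the version for simple graphs of [15, Theorem 3.2]: *if $H$ is a direct sum of symmetric matrices with positive rational entries, and one summand has rank at least 2, then computing $Z_H$ on simple graphs is #P-hard.* Since $Z_H$ is multiplicative over components, we may assume that $G$ is connected.

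Let $G$ have vertices $1,\dots,N$. Give every sort a copy of $\{0,1,\dots,N\}$, with labels

$$s(j)=\sum_{i=1}^d j^i\,(dN^d+1)^{i-1}.$$

These labels are polynomially bounded, and $s(0)=0$. The digits of a sum of $d$ labels in base $dN^d+1$ are the first $d$ power sums of the labelled numbers. By Newton's identities, they determine the multiset of those numbers. Shorter sums are padded with zeros.

Put $w_{i,e}=2$ if feature $i$ is in the chain and $e=s(j)+s(j')$ for an edge $jj'$. Put $w_{i,e}=1$ otherwise. A grounding then has weight 2 exactly when it belongs to a chain feature, sends two variables to the ends of an edge, and sends the rest to 0. The atoms of such groundings fall into three groups.

- Atoms whose arguments are all 0. Let $\sigma$ denote their assignment.
- Atoms in which one sort $A$ takes a value $j\neq0$ and the others take 0. Let $\tau_A(j)$ denote their assignment, and put $\tau(j)=(\tau_A(j))_A$.
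- Atoms in which two sorts $A,B$ take the ends $j,j'$ of an edge. Among groundings of weight 2, these occur only in those with $A\mapsto j$ and $B\mapsto j'$.

Average the contribution of the groundings with $A\mapsto j$, $B\mapsto j'$ over the atoms of the third group. The result is a positive rational $M^{AB}_\sigma(\tau_A(j),\tau_B(j'))$, and the function $M^{AB}_\sigma$ does not depend on $G$. Define

$$H_\sigma(\tau,\tau')=\prod_{A\ne B}M^{AB}_\sigma(\tau_A,\tau'_B),\qquad H=\bigoplus_\sigma H_\sigma,$$

where the product is over ordered pairs. Each $H_\sigma$ is positive. It is symmetric because $M^{AB}_\sigma(\tau_A,\tau'_B)=M^{BA}_\sigma(\tau'_B,\tau_A)$. Up to a known power of 2, the sum $Z(w)$ equals $\sum_\sigma Z_{H_\sigma}(G)$, which is $Z_H(G)$ since $G$ is connected.

Choose $\sigma$ satisfying the neutral literals of the chain. Vary only $\tau_X$ and $\tau'_Y$, each between two values, so that $u$ and $v$ take both truth values. The factor $M^{XY}_\sigma$ is then the rank-2 matrix of Lemma 5.2. Every other factor is positive and depends on at most one of $\tau_X,\tau'_Y$, so it only rescales rows or columns. Thus $H_\sigma$ has rank at least 2, and computing $Z(w)$ is #P-hard.

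The integer $Z(w)$ has polynomially many bits. Proposition 5.1 gives its residue modulo every prime above a polynomial threshold. By Chebyshev's estimates, polynomially many primes of polynomial magnitude suffice to recover it by Chinese remaindering. Every query has equal domain sizes. This proves that $\mathrm{Eval}(P)$ is #P-hard.

The queried domain size depends only on $N$ and $p$, and its logarithm is polynomial in $N$. If $P$ has a closed form, the required circuits, with constants reduced modulo $p$, form advice of polynomial length. Hence $\#\mathrm P\subseteq\mathrm{FP/poly}$. ∎

For typed programs, the argument also tolerates divisions that make sense in large characteristic.

**Proposition 5.3** *Let $P$ be typed and have an inversion. Suppose $F_P$ has circuits of size $(\log n)^{O(1)}$ with divisions and rational constants. Suppose also that there is a $p_0$, independent of the domain sizes, such that the circuits are well defined over $\mathbb F_p(\bar\alpha)$ for every prime $p\ge p_0$. Then $\#\mathrm P\subseteq\mathrm{FP/poly}$.*

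*Proof.* Take $Q=P$. By tracking numerators and denominators in a circuit of size $S$, we obtain division-free circuits of size $O(S)$ over $\mathbb F_p$ for polynomials $D\ne0$ and $DF_P$, with $\deg D\le2^{O(S)}$.

In Proposition 5.1, choose each $U_i$ independently and uniformly among the $p^\nu$ monic interpolants of degree $dL+1+\nu$. The proof still works if $p-1>q(dL+1+\nu)$. By the Schwartz–Zippel lemma, some $\nu=O(S)$ makes $D$ nonzero at the queried point with probability at least $1/2$.

Since $S$ is polynomial in $N$ and $\log p$, the condition on $p$ holds above a threshold polynomial in $N$. Bad choices are detected and can be retried. After amplification, one random string works for all graphs of a given size, and we add it to the advice. ∎

### 5.4 Proof of Part 3

Here $Q=P$. To obtain the stronger bound, we encode a formula using labels of nearly linear magnitude.

**Routing the formula.** Let $\varphi$ have $m$ clauses, each with three literal occurrences. Let $W=2^h$ be the least power of 2 that is at least $3m$. Place the occurrences of clause $j$, for $0\le j<m$, at positions $3j,3j+1,3j+2$ of $\{0,\dots,W-1\}$. Let the permutation $\pi$ cycle through the occurrences of each variable and fix the unused positions.

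By the rearrangeability of the Beneš network [17], we can find in polynomial time permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2h-1}=\pi$ with

$$\pi_\ell(z)-\pi_{\ell-1}(z)\in\{0,\pm2^{|h-\ell|}\}\quad\text{for all }z\text{ and }\ell\ge1.$$

Introduce variables $\xi_{\ell,z}$ for $0\le\ell<2h$ and $0\le z<W$. Write the clauses of $\varphi$ on the variables $\xi_{0,z}$, and add clauses for

$$\xi_{\ell-1,\pi_{\ell-1}(z)}\leftrightarrow\xi_{\ell,\pi_\ell(z)},\qquad\xi_{2h-1,z}\leftrightarrow\xi_{0,z}.$$

These determine all layers from layer 0 and force $\xi_{0,z}=\xi_{0,\pi(z)}$. The new formula has $2^{W-3m}\#\varphi$ models, where $\#\varphi$ is the number of models of $\varphi$.

We remove negations as in [4, Lemma 3.4]. For each variable $\xi$, introduce $\bar\xi$ and $\zeta$, replace $\neg\xi$ by $\bar\xi$, and add the clauses $\xi\vee\bar\xi$, $\xi\vee\zeta$ and $\bar\xi\vee\zeta$. Give $\zeta$ weight $-1$ when it is true. The assignments with $\xi=\bar\xi=1$ cancel, and each remaining assignment gains a factor $-1$. Since $2hW$ is even, the weighted count of this monotone formula is still $2^{W-3m}\#\varphi$.

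**A graph that depends only on $m$.** Each variable has a position and one of $6h$ *kinds*, given by its layer and its letter $\xi$, $\bar\xi$ or $\zeta$. A *shape* is a set of at most three pairs (kind, offset). Placed at position $z$, it denotes the clause on the variables of those kinds at positions $z+\text{offset}$. All our clauses arise from a list of $O(h)$ shapes that depends only on $m$.

Let $\mathcal G_m$ be the bipartite graph with the variables on the left and all pairs (shape, position) on the right. Join each right vertex to its variables, omitting positions out of range. Give activity $-1$ to the variables $\zeta$ and activity 1 to the other variables. Give activity $-1$ to the right vertices that are clauses of our formula and activity 0 to the rest.

Let $\mathcal I$ be the sum, over independent sets of $\mathcal G_m$, of the product of their activities. Fix the left part of an independent set and regard it as the set of true variables. Summing over a right vertex of activity $-1$ gives 1 if its clause is satisfied and 0 otherwise. A vertex of activity 0 gives 1. Hence

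$$\mathcal I=2^{W-3m}\#\varphi\le2^W.\tag{6}$$

**Labels.** Add a left *hub* $x^*$ and a right hub $y^*$. Each has position 0 and its own kind or shape. Number the kinds and the shapes within $\{0,\dots,J-1\}$, where $J=O(h)$. Let $V_X$ and $V_Y$ be the two sides. For kind $\theta$ and shape $\eta$, put

$$s(\theta,z)=2W\theta+z,\qquad s(\eta,z')=2WJ\eta+W-z'.$$

Every other sort has one object, with label 0. Labels are distinct within each sort, and $L=O(m\log^2m)$.

The sum of a left and a right label is $2W(\theta+J\eta)+(W+z-z')$, where $0<W+z-z'<2W$. It determines $\theta$, $\eta$ and $z-z'$. It therefore determines whether the pair is an edge, and it identifies the pair if a hub is involved.

So in (3) we can choose the weights of $f_0$ and $f_r$ once for all edges, once for all non-edges, and separately for each pair containing a hub. The other chain features always get weight 2, and features outside the chain get weight 1.

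From now on we work modulo a prime $p$ large enough that 2 and the finitely many fixed nonzero rationals below are units.

**Removing the neutral atoms.** For $T\subseteq\{0,\dots,r\}$, reset the weights of the chain features outside $T$ to 1. Let $Z_T$ be the resulting sum (3), divided by the number of worlds. Let $Z'_T$ be the same average with the neutral literals deleted. If $S_\sigma$ is the set of chain features whose neutral literals hold under the assignment $\sigma$, then

$$Z_T=\mathbb E_\sigma Z'_{T\cap S_\sigma}.$$

This system is triangular with respect to inclusion. Its diagonal entries $\Pr[S_\sigma\supseteq T]$ are positive, because the neutral literals are consistent. So $Z'=Z'_{\{0,\dots,r\}}$ is a fixed rational combination of the $Z_T$, each of which Proposition 5.1 computes. Moreover,

$$Z'=\mathbb E\prod_{x\in V_X,\ y\in V_Y}M_{xy}(u_x,v_y).\tag{7}$$

Here the bits $u_x,v_y$ are independent, with fixed means strictly between 0 and 1. The matrix $M_{xy}$ is that of Lemma 5.2 for the weights chosen at $(x,y)$.

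**Choosing the weights.** On non-edges take $\lambda=0$ or $a=b=0$, so that $M$ is constant. On edges, if $r=0$, take $\lambda=-1$, which gives $M=1-uv$. If $r\ge1$, fix a rational $a\notin\{0,-1\}$ with $1+\kappa a\ne0$, and take $b=-(1+a)/(1+\kappa a)$. Then

$$M=c_0(1+a)^u(1+b)^v(1-uv),\qquad 1+b=\frac{(\kappa-1)a}{1+\kappa a}\ne0.$$

Without the hubs, (7) is now a known nonzero multiple of a sum over independent sets of $\mathcal G_m$, in which each vertex $x$ has a known nonzero activity $\mu_x$.

The hubs let us multiply $\mu_x$ by any chosen factor $1+\rho_x$. We describe this for left vertices, and right vertices are symmetric.

- If $r\ge1$, use $a=\rho_x$ and $b=0$ on the pair $(x,y^*)$. This contributes $c_0(1+\rho_xu_x)$. Treat $(x^*,y^*)$ as a non-edge.
- If $r=0$, use $\lambda=\rho_x$ on $(x,y^*)$. Compute (7) with $\lambda=1$ and with $\lambda=0$ on $(x^*,y^*)$, and subtract. Only terms with $u_{x^*}=v_{y^*}=1$ remain, and in them $(x,y^*)$ contributes $1+\rho_xu_x$.

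We can therefore realize the activities in (6), and obtain $\mathcal I\bmod p$ from a bounded number of values of $F_P$.

**The size bound.** Both $q$ and $L$ are polynomial in $m$. So $W$ primes of polynomial magnitude suffice to recover $\mathcal I$ and decide $\varphi$. The domain sizes depend only on $m$ and $p$. Their maximum $n$ tends to infinity with $m$ and is at most $p^{L+1}$, so $\log n=O(m\log^3m)$. Since $t/(\log t)^3$ is eventually increasing, there is a constant $c_1$, depending only on $P$, with

$$\frac{\log n}{(\log\log n)^3}\le c_1m\quad\text{for large }m.$$

Suppose part 3 fails. Then for every $c>0$ and all large $m$, the required arithmetic circuits have size at most $2^{cc_1m}$. Hardwiring them, with constants reduced modulo $p$, gives Boolean circuits of size $2^{cc_1m}m^{O(1)}$ for satisfiability. Taking $c<\delta/c_1$ contradicts nonuniform ETH. ∎

### 5.5 Programs That Are Not Typed

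Lifted algorithms routinely split features over parts of a domain. If a closed form is required to survive such splitting, the criterion is exact for all programs.

To form a *specialization* of $P$, fix finitely many disjoint subdomains and take finitely many copies of features, each with its own indeterminate. In each copy, identify any chosen variables of equal sort, and restrict every remaining variable to one subdomain. Finally, rename each predicate according to the subdomains of its arguments. The result is again a CP, whose domain sizes are free to vary.

**Corollary 5.4** *Assume $\#\mathrm P\not\subseteq\mathrm{FP/poly}$. For any CP $P$, all specializations of $P$ have closed forms if and only if $P$ has no inversion.*

*Proof.* Groundings of a specialization map to groundings of $P$ by a map that is injective on objects and atoms. An inversion of a specialization thus gives one of $P$. If $P$ has none, part 1 applies to every specialization.

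Conversely, given an inversion of $P$, give each of its objects its own subdomain. Turn each $g_i$ into a feature by replacing its objects with variables. This specialization is typed. The atoms $a_1,\dots,a_r$ unify all copies of $x$, all copies of $y$, and all copies of each object in a neutral atom. Grounding with one object per sort therefore gives an inversion, and part 2 applies. ∎

Proposition 5.1 also applies directly to some untyped programs. The feature $R(X)\wedge\neg R(Y)$ has GF

$$\sum_j\binom nj\alpha^{j(n-j)},$$

the partition function of the Curie–Weiss model. The labels and weights of Section 5.3 give $Z(w)=2Z_H(G)$ with $H=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. So the conclusions of part 2 hold for this polynomial as well.

## 6 Conclusion and Future Work

For fixed typed programs, and assuming $\#\mathrm P\not\subseteq\mathrm{FP/poly}$, conditioning and the orbit power rule find a closed form whenever one exists. Under nonuniform ETH there is also a wide gap: either $O(\log n)$ operations suffice, or $n^{\Omega(1/(\log\log n)^3)}$ are needed infinitely often.

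Three questions remain. First, some untyped programs have an inversion although none of their typed subprograms does. For these we prove in general only that a specialization is hard. The obstacle is that an atom with two arguments in one block need not be constant on that block in a fixed world. Second, the bound of part 3 might be improved to $n^{\Omega(1)}$. Third, our lower bounds treat the weights as inputs, and they do not cover unrestricted division or arbitrary real constants. It would be useful to know whether the same criterion holds in those models, or at a single fixed weight.
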